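\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{A Logarithm-Free Last-Iterate Bound for the\\ Proximal Robbins--Monro Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximations are usually reported at their last iterate. For the proximal Robbins--Monro method on a convex potential, \citet{tha} proved the last-iterate rate $n^{-1/3}$. Later work gives $n^{-1/2}$ up to a logarithmic factor. For general martingale errors, a factor of this kind is known to be unavoidable in the classical procedure, even in dimension two. In this paper, we show that the factor disappears when the errors are nondegenerate and have more than two moments. In dimension $p$, the factor $\log n$ is replaced by $p\kappa\log^{5/2}(2\kappa)$ plus a moment term, where $\kappa^2$ is the ratio of the total variance to the smallest directional variance. The errors may depend on the entire past, and the potential need not be smooth or Lipschitz. A lower bound shows that the order $p\kappa$ is optimal up to powers of $\log\kappa$. Consequently, when the solution set is bounded, the standard learning rate attains the rate $n^{-1/2}$ without averaging and without knowledge of the horizon. The upper bound also holds for the classical procedure on Lipschitz potentials, and nondegeneracy can always be enforced by adding noise.
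\end{abstract}

\section{Introduction}

The procedure of \citet{rm} finds a zero of a function $h$ from noisy evaluations. When $h$ is a (sub)gradient of a convex potential $F$ on a closed convex set $\Theta\subseteq\R^p$, it takes the form
\begin{equation}\label{eq:rm}
\theta_n=\Pi_\Theta\big(\theta_{n-1}-\gamma_n(h(\theta_{n-1})+\varepsilon_n)\big).
\end{equation}
Here $\Pi_\Theta$ is the Euclidean projection, $\gamma_n$ is the learning rate, and $\varepsilon_n$ is a centered error. To gain numerical stability, \citet{tha} proposed evaluating $h$ at a proximal point. Their proximal Robbins--Monro method is an instance of the stochastic proximal point algorithm
\begin{equation}\label{eq:spp}
\theta_n^+=\prox_{\gamma_nF}(\theta_{n-1})=\arg\min_\theta\Big\{F(\theta)+\frac{\|\theta-\theta_{n-1}\|^2}{2\gamma_n}\Big\},
\qquad \theta_n=\theta_n^+-\gamma_n\varepsilon_n .
\end{equation}

Their main result for convex potentials, Theorem 2 of that paper, bounds the deviance $\E(F(\theta_n)-F_\star)$, where $F_\star=\min F$. For smooth $F$ and $\gamma_n=\gamma_1n^{-\gamma}$, the bound is $O(n^{-\gamma/2})$ if $\gamma\in(1/2,2/3]$, and $O(n^{\gamma-1})$ if $\gamma\in[2/3,1]$. The best of these rates is $n^{-1/3}$. The authors conjectured that averaging the iterates would give the minimax rate $n^{-1/2}$. We ask when that rate holds for the iterates themselves.

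\section{The last iterate under nondegenerate errors: An overview}

The best general bounds on the last iterate have the form
\begin{equation}\label{eq:form}
\frac{(\text{distance to the solutions})^2}{n\gamma_n}+\sigma^2\gamma_n\log n,
\end{equation}
where $\sigma^2$ bounds the variance of the errors. The logarithm counts scales. Each time the number of remaining iterations is halved, the errors may add $\sigma^2\gamma_n$ to the final deviance.

We show that only a bounded number of scales contribute, on average, if the errors vary in every direction. A scale contributes when the iterate lies just outside a sublevel set of $F$, at a distance comparable to its remaining random displacement. We view that set from the iterate, at the current scale, and measure its mean squared distance to a Gaussian vector. This quantity lies between $0$ and $p+1$. If the set is nearly balanced around the iterate, then the iterate reveals a new direction, and at finer scales the set looks larger. If the set is unbalanced, then it has an inward direction. The proximal steps can hardly oppose motion in that direction, so nondegenerate errors have a chance of carrying the iterate inward, and again the set looks larger. In both cases the quantity decreases in expectation by a fixed amount.

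\subsection{Related work and contributions}

Two lines of work are relevant here; see Table~\ref{tab}. The first gives bounds that do not depend on the dimension. Bounds of the form \eqref{eq:form} go back to \citet{sz}. \citet{lz} extended them to composite problems, which include \eqref{eq:spp} after a shift of index. \citet{cr} computed the exact worst case of proximal stochastic gradient descent when the dimension exceeds $n$, extending work of Grimmer and Shen on the smooth case. In that regime the logarithm is necessary for constant learning rates. Learning rates that depend on the horizon can remove it \citep{jnn,lz}. Without the horizon, \citet{ks} showed that the best dimension-free rate of procedure \eqref{eq:rm} is $\sqrt{(\log n)/n}$.

The second line fixes the dimension, following a question of \citet{koren}. For procedure \eqref{eq:rm} with a constant learning rate, the logarithm can be removed on the real line under i.i.d.\ errors \citep{b1}, and in every fixed dimension if there are no errors \citep{b2}. \citet{cc} removed it for subgradient and implicit updates with a constant learning rate, when the data are i.i.d.\ convex Lipschitz losses. The closest work to ours is \citet{b3}, which allows martingale errors. There the answer is negative: in every fixed dimension $p\ge2$ the sharp factor is $\log n/\log\log n$, even for bounded errors.

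\begin{table}[t]
\centering\small
\caption{The factor that takes the place of $\log n$ in \eqref{eq:form}. For subgradient methods, $\sigma$ includes the Lipschitz constant. The last two rows treat the moment parameters as fixed.}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Reference & Errors & Factor\\
\hline
\citet{lz} & martingale, finite variance & $\log n$\\
\citet{b3} & martingale, bounded, $p\ge2$ & $\log n/\log(e+p^{-1}\log n)$\\
\citet{cc} & i.i.d.\ convex Lipschitz losses & $p^2/\log(ep)$\\
Theorem~\ref{thm:main} & martingale, nondegenerate & at most $p\kappa\log^{5/2}(2\kappa)$\\
Theorem~\ref{thm:lower} & martingale, nondegenerate & at least $p\kappa/\log\kappa$\\
\hline
\end{tabular}
\end{table}

Our contribution is to show that this last obstruction is caused by degenerate errors, and to quantify the effect almost exactly. To our knowledge, Theorem~\ref{thm:main} is the first logarithm-free bound for standard learning rates and history-dependent errors in dimension $p\ge2$.

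The proofs borrow several ideas. Our first potential is a modification of the Moreau envelope indexed by the remaining time, which is the potential of \citet{cr}. Distances to sublevel sets were used on the real line by \citet{b1,b3}. For a cone, our Gaussian functional is $p$ minus the statistical dimension of \citet{almt}, and its role resembles that of the mean width in \citet{mp}. The plan of our first lower bound is from \citet{b3}: a planar example gains a fixed amount per stage, and is run on successive pairs of coordinates. We add the proximal setting and the control of nondegenerate errors. Our second lower bound adapts the rare jumps of \citet{b1}.

\section{Theory of the last iterate}

This section states the upper bound and then shows that it is nearly optimal. Proofs are in the appendices. The norm is Euclidean, and $c,C$ denote positive universal constants that may change from line to line. The point $\theta_0$ is deterministic, and $(\varepsilon_n)$ is adapted to a filtration $(\F_n)$.

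\begin{assumption}\label{a:rate}
The learning rate is $\gamma_n=\gamma_1n^{-\gamma}$, with $\gamma_1>0$ and $\gamma\in[0,1]$.
\end{assumption}
\begin{assumption}\label{a:cvx}
The potential $F:\R^p\to(-\infty,\infty]$ is proper, closed and convex, and its set of minimizers $\Theta_\star$ is nonempty.
\end{assumption}
\begin{assumption}\label{a:var}
For some $\sigma>0$ and all $n$, $\E(\varepsilon_n|\F_{n-1})=0$ and $\E(\|\varepsilon_n\|^2|\F_{n-1})\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a:nd}
For some $\kappa<\infty$ and all $n$, $\E(\varepsilon_n\varepsilon_n^\top|\F_{n-1})\succeq(\sigma/\kappa)^2I$.
\end{assumption}
\begin{assumption}\label{a:mom}
For some $\delta\in(0,2]$, $M\ge1$ and all $n$, $\E(\|\varepsilon_n\|^{2+\delta}|\F_{n-1})\le M\sigma^{2+\delta}$.
\end{assumption}

Assumptions~\ref{a:rate}--\ref{a:var} are those of \citet[Theorem 2]{tha}, without smoothness. Assumptions~\ref{a:nd} and~\ref{a:mom} are additional. They are uniform analogs of the positive-definiteness and Lindeberg conditions under which those authors prove asymptotic normality, but the covariances need not converge. Taking traces shows that $\kappa\ge\sqrt p$.

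\subsection{Non-asymptotic analysis}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:rate}--\ref{a:mom} hold, and let
\[
B=p\kappa\log^{5/2}(2\kappa)+\delta^{-1}\log(2M\kappa),\qquad
D_n^2=\E\dist(\theta^+_{\lceil n/2\rceil},\Theta_\star)^2 .
\]
Then, for every $n\ge2$, procedure \eqref{eq:spp} satisfies
\begin{equation}\label{eq:main}
\E\big(F(\theta_n^+)-F_\star\big)\le C\Big[\frac{D_n^2}{n\gamma_n}+\sigma^2\gamma_n\min\{B,\log n\}\Big].
\end{equation}
Moreover, $D_n^2\le\dist(\theta_0,\Theta_\star)^2+\sigma^2\sum_{k\le n}\gamma_k^2$. Under Assumptions~\ref{a:rate}--\ref{a:var} alone, these bounds hold with $B=\infty$.
\end{theorem}

The case $B=\infty$ recovers the known bound \eqref{eq:form}; the new statement is that $B$ does not depend on $n$. The bound also retains the stability of the proximal method, since it holds for every $\gamma_1$ and involves no regularity constant of $F$.

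\begin{corollary}\label{cor:rates}
Suppose that Assumptions~\ref{a:rate}--\ref{a:mom} hold. Then $\E(F(\theta_n^+)-F_\star)$ is
\begin{itemize}
\item[(a)] $O(n^{-\min\{\gamma,1-\gamma\}})$, if $\gamma\in(0,1)$ and $\gamma\ne1/2$;
\item[(b)] $O(n^{-1/2})$, if $\gamma=1/2$ and $\Theta_\star$ is bounded;
\item[(c)] $O(n^{-1})$, if $\gamma=1$, $F-F_\star\ge\frac\mu2\dist(\cdot,\Theta_\star)^2$ and $\mu\gamma_1>1$.
\end{itemize}
If $\nabla F$ is Lipschitz on $\R^p$, the same rates hold for $\E(F(\theta_n)-F_\star)$.
\end{corollary}

Part (b) improves the rate $n^{-1/3}$ to the rate that was conjectured for the averaged iterates. In part (c), no smoothness is needed to pass from the squared error to the deviance.

\begin{remark}
At $\gamma=1/2$ the sum $\sum_{k\le n}\gamma_k^2$ is itself logarithmic. Boundedness of $\Theta_\star$ serves only to keep $D_n$ bounded. If the domain of $F$ has diameter $D$, then $\gamma_1=D/(\sigma\sqrt B)$ gives the bound $CD\sigma\sqrt{B/n}$ for all $n\ge2$ simultaneously.
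\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Fix $\sigma>0$ and a learning rate as in Assumption~\ref{a:rate}. In each case below there is an instance of \eqref{eq:spp} that satisfies Assumptions~\ref{a:cvx}--\ref{a:nd}, starts at a minimizer, and has $D_n^2\le n\sigma^2\gamma_n^2$.
\begin{itemize}
\item[(a)] If $p\ge2$, $\kappa\ge C\sqrt p$ and $n\ge e^{p\kappa}$, the instance has $\|\varepsilon_k\|\le\sigma$ for all $k$, and
\[
\E(F(\theta_n^+)-F_\star)\ge c\,\sigma^2\gamma_n\,p\kappa/\log\kappa .
\]
\item[(b)] If $p=1$, $\kappa=2$ and $n\ge2$, the instance has $\E(F(\theta_n^+)-F_\star)\ge c\,\sigma^2\gamma_n\log n$.
\end{itemize}
\end{theorem}

In the range of part (a), the constant $B$ is therefore optimal for bounded errors up to a factor of order $\log^{7/2}\kappa$. Taking $p=2$ and $\kappa=\frac12\log n$ gives the factor $\log n/\log\log n$, so Assumption~\ref{a:nd} cannot be dropped. By part (b), Assumption~\ref{a:mom} cannot be dropped either. The instances are nonsmooth and depend on $n$, so these statements concern the uniform bound \eqref{eq:main}.

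\section{Implementations}

Exact proximal steps are often unavailable. However, the proof of Theorem~\ref{thm:main} uses only a one-step inequality, and explicit updates satisfy it too.

\begin{theorem}\label{thm:rm}
Suppose that Assumptions~\ref{a:rate}--\ref{a:mom} hold, that $F$ is $G$-Lipschitz on its closed domain $\Theta\ni\theta_0$, and that $h(\theta)$ is a measurable subgradient of norm at most $G$. Then Theorem~\ref{thm:main} holds for procedure \eqref{eq:rm}, with $\theta_k^+$, $\sigma$ and $\kappa$ replaced by $\theta_{k-1}$, $\sigma+2G$ and $\kappa(\sigma+2G)/\sigma$.
\end{theorem}

Assumption~\ref{a:nd} can also be enforced by the user. In either procedure, replace $\varepsilon_n$ by $\varepsilon_n+\zeta_n$. The vector $\zeta_n$ is $\F_n$-measurable and independent of $(\F_{n-1},\varepsilon_n)$. Its coordinates are independent random signs multiplied by $(\sigma+2G)/\sqrt p$, where $G=0$ for procedure \eqref{eq:spp}. Covariances add, so the resulting ratio $\kappa$ is at most $C\sqrt p$, and the moment parameter is at most $CM$. Theorems~\ref{thm:main} and~\ref{thm:rm} then give the following.

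\begin{corollary}\label{cor:dither}
For the perturbed procedures, Theorems~\ref{thm:main} and~\ref{thm:rm} hold without Assumption~\ref{a:nd}, with the noise scale multiplied by a universal constant and
\[
B=p^{3/2}\log^{5/2}(2p)+\delta^{-1}\log(2Mp).
\]
\end{corollary}

For example, consider procedure \eqref{eq:rm} with bounded martingale errors in a fixed dimension $p\ge2$. Its worst-case rate under the best constant learning rate is $\sqrt{\log n/(n\log\log n)}$ \citep[Theorem 1]{b3}. With the added noise, the rate becomes $n^{-1/2}$.

\section{Concluding remarks}

In fixed dimension, and with more than two moments, the factor $\log n$ in \eqref{eq:form} is needed only for errors that can become degenerate. Under nondegenerate errors it is replaced by a constant whose worst-case order is $p\kappa$, up to powers of $\log\kappa$. We have not determined the exact power. It also remains open whether a similar bound holds for the implicit and nested implementations of \citet{tha}.

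\appendix
\section{Proofs of the upper bounds}

\noindent\emph{Normalization.} Strong convexity of the proximal objective gives, for every $z$ in the domain of $F$,
\begin{equation}\label{eq:prox}
\|\theta_{k+1}^+-z\|^2+2\gamma_{k+1}\big(F(\theta_{k+1}^+)-F(z)\big)\le\|\theta_k-z\|^2 .
\end{equation}
Taking $z=\Pi_{\Theta_\star}\theta_0$ and expectations proves the bound on $D_n^2$ in Theorem~\ref{thm:main}.

Fix $n\ge2$, and let $k_0=\lceil n/2\rceil$ and $\tau=\gamma_{k_0}\in[\gamma_n,2\gamma_n]$. Define
\[
x_k=\frac{\theta_k^+}{\tau\sigma},\quad f(x)=\frac{F(\tau\sigma x)-F_\star}{\tau\sigma^2},\quad e_k=-\frac{\gamma_k\varepsilon_k}{\tau\sigma},\quad q_k=\|e_k\|,\quad \nu=\frac1{2\kappa},\quad m_k=n-k+1 .
\]
Write $\E_k$ and $\Prob_k$ for conditioning on $\F_{k-1}$, which determines $x_k$. Stopping times refer to this shifted filtration. For $k_0\le k<n$ there is $\alpha_k\in[1/2,1]$ such that, for all $z$ in the domain of $f$,
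\begin{equation}\label{eq:H}
\|x_{k+1}-z\|^2+2\alpha_k\big(f(x_{k+1})-f(z)\big)\le\|x_k-z\|^2+2e_k^\top(x_k-z)+q_k^2 .
\end{equation}
In addition,
\begin{equation}\label{eq:noise}
\|e_k\|\le q_k,\quad \E_ke_k=0,\quad \E_kq_k^2\le1,\quad \E_ke_ke_k^\top\succeq\nu^2I,\quad \E_kq_k^{2+\delta}\le M .
\end{equation}
In particular $p\le\nu^{-2}$. The proof of \eqref{eq:main} uses only \eqref{eq:H} and \eqref{eq:noise}.

\subsection{Reduction to critical iterations}

Let $S_u=\{f\le u\}$ for $u\ge0$. Let $A=650$ and $\psi(y)=A\int_0^y\min\{s,1\}^2\,ds$. Put $u_{k_0-1}=0$, and let $u_k$ be the smallest minimizer over $u\ge u_{k-1}$ of
\[
u+\psi\big(\dist(x_k,S_u)^2/m_k\big).
\]
This function of $u$ is continuous and coercive, so $u_k$ exists. Define
\[
d_k=\dist(x_k,S_{u_k}),\qquad y_k=d_k^2/m_k,\qquad \Delta_k=(f(x_k)-u_k)_+,\qquad r_k=q_k^2/m_k .
\]
For $s\in(0,1)$, convexity gives $\dist(x_k,S_{u_k+s\Delta_k})\le(1-s)d_k$. Minimality of $u_k$ then gives $s\Delta_k+\psi((1-s)^2y_k)\ge\psi(y_k)$. Letting $s\downarrow0$, we obtain
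\begin{equation}\label{eq:opt}
\Delta_k\ge2y_k\psi'(y_k).
\end{equation}

\begin{lemma}\label{lem:red}
Under Assumptions~\ref{a:rate}--\ref{a:var},
\[
\E f(x_n)\le C\Big[1+\frac{\E\dist(x_{k_0},S_0)^2}{n}+\sum_{k=k_0}^{n-1}\E\min\{r_k^3,r_k\}+\sum_{k=k_0}^{n-1}\frac{\E\big(y_k^2\,\mathbb I\{y_k\le1,\ \Delta_k\le2A\}\big)}{m_k}\Big].
\]
\end{lemma}

\begin{proof}
Fix $k_0\le k<n$ and omit the index $k$. Let $z$ be the projection of $x$ on $S_u$, and put
\[
W=d^2+2e^\top(x-z)+q^2\in[0,(d+q)^2],\qquad Y=W/(m-1).
\]

We first account for the error. Let $\xi=Y-y=(y+2e^\top(x-z)+q^2)/(m-1)$. Since $m\ge2$, we have $\E_k\xi\le2(1+y)/m$ and $Y\le8\max\{y,r\}$. By convexity,
\[
\psi(Y)-\psi(y)-\psi'(y)\xi\le\xi\big(\psi'(Y)-\psi'(y)\big).
\]
If $r\ge y$, the right side is at most $8r\psi'(8r)\le C\min\{r^3,r\}$. If $r<y$, then $q<d$, and so $|\xi|\le2(y+3dq)/m$. In this case we also have
\[
|\psi'(Y)-\psi'(y)|\le\psi'(y)\,|Y^2/y^2-1|\le9\psi'(y)|\xi|/y .
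\]
Hence the right side is at most $9\psi'(y)\xi^2/y\le648\,\psi'(y)(y+q^2)/m$. Together the two cases give
\begin{equation}\label{eq:err}
\E_k\psi(Y)\le\psi(y)+A\psi'(y)(1+y)/m+C\,\E_k\min\{r^3,r\}.
\end{equation}

Next we account for the descent. Let $d'=\dist(x_{k+1},S_u)$ and $\Delta'=(f(x_{k+1})-u)_+$. Then
\begin{equation}\label{eq:desc}
d'^2+\Delta'\le W .
\end{equation}
Indeed, this follows from \eqref{eq:H} if $f(x_{k+1})>u$, and otherwise the left side is zero. Put $y'=d'^2/m_{k+1}$ and $V_k=u_k+\psi(y_k)$. By \eqref{eq:desc} and convexity, $\psi(Y)\ge\psi(y')+\psi'(y')\Delta'/m_{k+1}$. The definition of $u_{k+1}$ gives $V_{k+1}\le u+\psi(y')$, $y_{k+1}\le y'$ and $\Delta_{k+1}\le\Delta'$. Combining these facts with \eqref{eq:err},
\[
\E\Big(V_{k+1}+\frac{\psi'(y_{k+1})\Delta_{k+1}}{m_{k+1}}\Big)\le\E\Big(V_k+\frac{A\psi'(y_k)(1+y_k)}{m_k}\Big)+C\,\E\min\{r_k^3,r_k\}.
\]

Sum over $k_0\le k\le n-2$. For $k=k_0$, the expression in parentheses on the right is at most $C(1+\dist(x_{k_0},S_0)^2/n)$. Each later index contributes $\psi'(y_k)\big(A(1+y_k)-\Delta_k\big)/m_k$. By \eqref{eq:opt}, this term is nonpositive if $y_k\ge1$. Otherwise it is at most $2A^2y_k^2\,\mathbb I\{\Delta_k\le2A\}/m_k$. This bounds $\E V_{n-1}$ by the right side of the lemma. Finally, \eqref{eq:desc} at $k=n-1$ gives $\E f(x_n)\le\E(u_{n-1}+2y_{n-1}+1)\le\E V_{n-1}+3$.
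\end{proof}

Fix $t\in\{1/2,1/4,\ldots\}$. Call $k\in[k_0,n-1]$ \emph{critical} if $t<\sqrt{y_k}\le2t$ and $\Delta_k\le2A$. Define
\[
\Lambda=C_0(\nu t)^{-6},\qquad \ell=\log\Lambda,\qquad K=10A\ell/t,\qquad m_\star=(M\Lambda^2)^{2/\delta}.
\]
Here $C_0$ is a large universal constant, chosen in Lemma~\ref{lem:prog}. In particular we may assume that $\ell\ge1$, $K\le\Lambda$ and $\Lambda\ge4At^{-6}$. Until that choice is made, the constants $c,C$ do not depend on $C_0$.

\subsection{Motion after a critical iteration}

\begin{lemma}\label{lem:move}
Work on the event that $k$ is critical, where $m=m_k\ge m_\star$. Let $k'$ be a stopping time with $k+m/2\le k'\le n$, and put
\[
Z=(x_{k'}-x_k)/\sqrt m,\qquad N=m^{-1/2}\textstyle\sum_{i=k}^{k'-1}e_i .
\]
For every $\F_{k-1}$-measurable vector $a$, the following hold.
\begin{itemize}
\item[(a)] $\Prob_k(\|Z\|>K)\le2\Lambda^{-2}$.
\item[(b)] If $f(x_k+\Lambda\sqrt m\,a)\le u_k+2A$, then $a^\top Z\ge a^\top N-T/\Lambda$, where $T\ge0$ and $\E_kT\le Ct^{-2}$.
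\item[(c)] $\E_kN=0$, $\E_k(a^\top N)^2\le\|a\|^2$, and $\E_k(a^\top N)_+\ge\nu\|a\|/50$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x=x_k$ and $u=u_k$. If $f(z)<u$, then $x+s(z-x)\in S_u$ for $s=\Delta_k/(\Delta_k+u-f(z))$. Since $d_k>t\sqrt m$ and $\Delta_k\le2A$, it follows that $u-f(z)\le2A\|z-x\|/(t\sqrt m)$. With $\rho_i=(m+\|x_i-x\|^2)^{1/2}$, this gives
\[
\omega_i:=(u+2A-f(x_{i+1}))_+\le\frac{4A\rho_{i+1}}{t\sqrt m}.
\]
Whenever $f(z)\le u+2A$, inequality \eqref{eq:H} implies
\begin{equation}\label{eq:H2}
\|x_{i+1}-z\|^2\le\|x_i-z\|^2+2e_i^\top(x_i-z)+q_i^2+2\omega_i,\qquad k\le i<n .
\end{equation}

(a) Take $z=x$ in \eqref{eq:H2} and solve the resulting quadratic inequality for $\rho_{i+1}$:
\[
\rho_{i+1}\le\big(\rho_i^2+2e_i^\top(x_i-x)+q_i^2\big)^{1/2}+\frac{8A}{t\sqrt m}
\le\rho_i+\frac{e_i^\top(x_i-x)}{\rho_i}+\frac{q_i^2}{2\sqrt m}+\frac{8A}{t\sqrt m}.
\]
Thus, for $k\le j\le n$,
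\begin{equation}\label{eq:rho}
\frac{\rho_j}{\sqrt m}\le1+\frac{8A}t+X_j,\qquad X_j=\sum_{i=k}^{j-1}\Big(\frac{e_i^\top(x_i-x)}{\rho_i\sqrt m}+\frac{q_i^2}{2m}\Big).
\end{equation}
From any stopping time, $X$ rises by more than $4$ with conditional probability at most $1/2$. Indeed, each of its two parts rises by more than $2$ with probability at most $1/4$, by Kolmogorov's and Markov's inequalities. So $J$ successive rises of more than $4$ have probability at most $2^{-J}$.

Except on an event of probability at most $Mm^{-\delta/2}\le\Lambda^{-2}$, we have $q_i^2\le m$ for all $k\le i<n$. In that case the increments of $X$ are at most $3/2$, and $\max_jX_j>6J$ requires $J$ successive rises. Taking $J=\lceil3\ell\rceil$ in \eqref{eq:rho} proves (a).

(b) By \eqref{eq:rho}, $\E_k\rho_j\le C\sqrt m/t$, and so $\E_k\omega_i\le Ct^{-2}$. Then \eqref{eq:H2} with $z=x$ gives $\E_k\|x_j-x\|^2\le Cmt^{-2}$. Now sum \eqref{eq:H2} over $k\le i<k'$ with $z=x+\Lambda\sqrt m\,a$. Since $\|x_{k'}-z\|^2-\|x-z\|^2\ge-2\Lambda m\,a^\top Z$, we obtain the claimed inequality with
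\[
T=\frac1m\Big|\sum_{i=k}^{k'-1}e_i^\top(x_i-x)\Big|+\frac1{2m}\sum_{i=k}^{n-1}(q_i^2+2\omega_i).
\]
The stopped martingale in the first term has second moment at most $Cm^2t^{-2}$. Hence $\E_kT\le Ct^{-2}$.

(c) The first two claims follow from optional stopping. For the third, assume $\|a\|=1$. Let $J=\lceil m/2\rceil$, $s=\nu\sqrt J$ and $U_j=\sum_{i=k}^{k+j-1}a^\top e_i$. We have $Ms^{-\delta}\le2\nu^{-2}\Lambda^{-2}\le\nu^2/2$. By \eqref{eq:noise}, it follows that
\[
\E_i\big((a^\top e_i)^2\,\mathbb I\{|a^\top e_i|\le s\}\big)\ge\nu^2/2 .
\]
Let $H$ be the convex function with $H(0)=H'(0)=0$ and $H''=\mathbb I_{[-2s,2s]}$. Expanding $H$ along the martingale gives
\[
2s\,\E_k|U_J|\ge\E_kH(U_J)\ge\frac{\nu^2}4\sum_{j=0}^{J-1}\Prob_k(|U_j|\le s).
\]
If all these probabilities are at least $1/2$, then $\E_k|U_J|\ge s/16$. Otherwise $\E_k|U_J|\ge\E_k|U_j|\ge s/2$ for some $j$. Since $k'\ge k+J$, in both cases
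\[
\E_k(a^\top N)_+=\tfrac12\E_k|a^\top N|\ge\frac{\E_k|U_J|}{2\sqrt m}\ge\frac\nu{50}.\qedhere
\]
\end{proof}

\subsection{Counting the critical iterations}

Let $g$ be a standard Gaussian vector in $\R^p$, and let $\E_g$ denote integration over $g$ only.

\begin{lemma}\label{lem:gauss}
Let $\cC$ be a closed convex set with $\dist(0,\cC)\le1$, and let $R(g)=g-\Pi_{\cC}g$. Then $\E_g\dist(g,\cC)^2\le p+1$. If $\|v\|\le1/(2\sqrt\ell)$, then
\[
\E_g\dist\big(g,\cC\cup(\cC+v)\big)^2\le\E_g\dist(g,\cC)^2-\tfrac25\,\E_g(v^\top R(g))_++\sqrt{p+1}/\Lambda .
\]
\end{lemma}

\begin{proof}
The first claim follows by comparing $g$ with $\Pi_\cC0$. The function $\phi=\dist(\cdot,\cC)^2$ is convex with gradient $2R$. Therefore
\[
\phi(g)-\min\{\phi(g),\phi(g-v)\}\ge2(v^\top R(g-v))_+ .
\]
The law of $g-v$ has density $\exp(-v^\top g-\|v\|^2/2)$ with respect to the law of $g$. This density is at least $e^{-3/2}\ge1/5$ on the set $\{v^\top g\le1\}$. The complement of that set has probability at most $e^{-2\ell}=\Lambda^{-2}$. By the Cauchy--Schwarz inequality, it contributes at most $\sqrt{p+1}/\Lambda$ to $\E_g(v^\top R(g))_+$. The second claim follows.
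\end{proof}

For critical $k$, define
\[
\cC_k=\frac{S_{u_k+t^6}-x_k}{\Lambda\sqrt{m_k}},\qquad \Psi_k=\E_g\dist(g,\cC_k)^2\in[0,p+1].
\]
Let $k'$ be the first critical iteration with $m_{k'}\le\Lambda^{-4}m_k$. If there is none, let $k'=n$, and set $\Psi_n=0$.

\begin{lemma}\label{lem:prog}
If $C_0$ is large enough, then on the event that $k$ is critical and $m_k\ge m_\star$,
\[
\E_k\Psi_{k'}\le\Psi_k-c\,\nu t^2\ell^{-3/2}.
\]
\end{lemma}

\begin{proof}
Omit the index $k$, and use primes for quantities at time $k'$. Lemma~\ref{lem:move} applies to $k'$; let $Z$ and $N$ be as there. Let $R(g)=g-\Pi_\cC g$, and let $\bar x$ be the projection of $x$ on $S_{u+t^6}$. Put
\[
a=\E_g\Pi_\cC g,\qquad b=(x-\bar x)/\sqrt m,\qquad \chi=\E_g(-b^\top R(g))_+ .
\]
Then $a\in\cC$, $\E_gR(g)=-a$ and $\|b\|\le1$. Both $\|a\|$ and $\chi$ are at most $\sqrt{p+1}$.

\emph{Step 1: either $a$ or $\chi$ is large.} Minimality of $u$ gives $\psi(\|b\|^2)\ge\psi(y)-t^6$. Since $t^2<y\le1$, the right side is at least $\psi(y/4)$. Hence $\|b\|\ge t/2$. By the projection inequality, $b^\top w\le0$ for all $w\in\cC$. Therefore $(-b^\top R(g))_+\ge(-b^\top g)_++b^\top\Pi_\cC g$, and so
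\[
\chi\ge\|b\|\big((2\pi)^{-1/2}-\|a\|\big).
\]
Thus $\|a\|\ge1/5$ or $\chi\ge t/12$. By Lemma~\ref{lem:move}(c) and Jensen's inequality,
\begin{equation}\label{eq:dich}
\E_k(a^\top N+\chi)_+\ge\max\{\nu\|a\|/50,\ \chi\}\ge\nu t/250 .
\end{equation}

\emph{Step 2: the later set is larger.} Suppose that $\|Z\|\le K$, and let $\beta=1/(4K\sqrt\ell)$. For $z\in\{x,\bar x\}$, put $v=\beta(z-x')/\sqrt m$. Then $v$ equals $-\beta Z$ or $-\beta(Z+b)$, and $\|v\|\le1/(2\sqrt\ell)$. We claim that, if $k'<n$, every point of $\cC\cup(\cC+v)$ is within distance $4K/\Lambda$ of $\cC'$.

Let $\hat x$ be the projection of $x'$ on $S_{u'}$. As $k'$ is critical, $\|\hat x-x'\|\le\sqrt{m'}$. Let $\eta=\sqrt{m'/m}\le\Lambda^{-2}$. For $w\in\cC$ and $j\in\{0,1\}$, consider
\[
P=\hat x+\eta\,(x+\Lambda\sqrt m\,w-\hat x)+j\eta\beta\Lambda\,(z-\hat x).
\]
This is a convex combination of three points at which $f$ is at most $u'$, $u+t^6$ and $u+2A$, respectively. Since $u\le u'$,
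\[
f(P)\le u'+\eta t^6+2A\eta\Lambda\le u'+t^6 .
\]
Hence $\cC'$ contains the point
\[
\frac{P-x'}{\Lambda\sqrt{m'}}=w+jv+\frac{\hat x-x'}{\Lambda\sqrt{m'}}+\frac{x-\hat x}{\Lambda\sqrt m}+j\beta\,\frac{x'-\hat x}{\sqrt m}.
\]
The last three terms have norms at most $1/\Lambda$, $(K+1)/\Lambda$ and $1/\Lambda$. This proves the claim. By Lemma~\ref{lem:gauss}, for both choices of $v$,
\begin{equation}\label{eq:step2}
\Psi'\le\E_g\Big(\dist\big(g,\cC\cup(\cC+v)\big)+\frac{4K}\Lambda\Big)^2\le\Psi-\tfrac25\,\E_g(v^\top R(g))_++\frac{CK\sqrt p}\Lambda .
\end{equation}
This also holds if $k'=n$, because then $\Psi'=0$.

\emph{Step 3: averaging.} The two values of $\E_g(v^\top R(g))_+$ sum to at least
\[
\beta\,\E_g\big(-Z^\top R(g)+(-b^\top R(g))_+\big)_+\ge\beta\,(a^\top Z+\chi)_+ .
\]
Averaging \eqref{eq:step2} over the two choices, we find that on $\{\|Z\|\le K\}$,
\[
\Psi'\le\Psi-\frac\beta5(a^\top Z+\chi)_++\frac{CK\sqrt p}\Lambda .
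\]
Because $a\in\cC$, Lemma~\ref{lem:move}(b) allows us to replace $Z$ by $N$ at an expected cost of at most $Ct^{-2}/\Lambda$. The event $\{\|Z\|>K\}$ has probability at most $2\Lambda^{-2}$. On it we have $\Psi'\le p+1$. By the Cauchy--Schwarz inequality, it contributes at most $C\sqrt p/\Lambda$ to the left side of \eqref{eq:dich}. Using $p\le\nu^{-2}$, we conclude that
\[
\E_k\Psi'\le\Psi-\frac{\beta\nu t}{1250}+\frac{C\ell}{(\nu t)^2\Lambda}.
\]
The middle term equals $c\nu t^2\ell^{-3/2}$. The ratio of the last term to it is at most $C\ell^{5/2}\Lambda^{-1/3}$, which is below $1/2$ once $C_0$ is large.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:rm} and of Corollary~\ref{cor:rates}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each sum in Lemma~\ref{lem:red} is at most $\sum_k1/m_k\le\log n$. This proves the case $B=\infty$. Under Assumption~\ref{a:mom}, the inequality $\min\{r^3,r\}\le r^{1+\delta/2}$ bounds the first sum by
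\[
\sum_{m\ge2}\min\{m^{-1},Mm^{-1-\delta/2}\}\le C\delta^{-1}\log(2M).
\]

For the second sum, fix $t$. Let $k_1$ be the first critical iteration, or $n$ if there is none. While $k_j<n$, let $k_{j+1}=(k_j)'$. These are stopping times. Let $J$ be the number of indices $j\ge1$ with $m_{k_j}\ge m_\star$. Apply Lemma~\ref{lem:prog} on each event $\{k_j=k\}$ with $m_k\ge m_\star$, and sum. Since $0\le\Psi\le p+1$, this gives
\[
c\,\nu t^2\ell^{-3/2}\,\E J\le p+1 .
\]
Every critical $k$ with $m_k\ge m_\star$ satisfies $\Lambda^{-4}m_{k_j}<m_k\le m_{k_j}$ for some $j\le J$. Therefore
\[
\E\sum_{k\text{ critical}}\frac1{m_k}\le(1+4\ell)\,\E J+1+\log m_\star\le C\Big[\frac{p\,\ell^{5/2}}{\nu t^2}+\frac{\log M+\ell}\delta\Big].
\]
At a critical iteration, $y_k^2\le16t^4$. Multiply the last display by $16t^4$ and sum over $t=2^{-i}$, $i\ge1$, using $\ell\le C(i+\log(2\kappa))$. This shows that the second sum in Lemma~\ref{lem:red} is at most $CB$. Undoing the normalization gives \eqref{eq:main}.
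\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rm}]
Let $w=\theta_{k-1}-\gamma_k\varepsilon_k$ and $z\in\Theta$. The projection inequality gives
\[
\|\theta_k-z\|^2\le\|w-z\|^2-\|\theta_k-w\|^2+2\gamma_kh(\theta_{k-1})^\top(z-\theta_k).
\]
The inner product is at most $F(z)-F(\theta_k)+2G\|\theta_k-\theta_{k-1}\|$. Also,
\[
4\gamma_kG\|\theta_k-\theta_{k-1}\|-\|\theta_k-w\|^2\le4\gamma_k^2G\|\varepsilon_k\|+4\gamma_k^2G^2 .
\]
Normalize with $\bar\sigma=\sigma+2G$ in place of $\sigma$. Then \eqref{eq:H} holds with $x_k=\theta_{k-1}/(\tau\bar\sigma)$ and $q_k=\gamma_k(\|\varepsilon_k\|+2G)/(\tau\bar\sigma)$. By Minkowski's inequality, \eqref{eq:noise} holds with $\nu=\sigma/(2\kappa\bar\sigma)$. The proof of Theorem~\ref{thm:main} now applies unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Part (a) follows from \eqref{eq:main} and the bound on $D_n^2$.

For (b), it suffices to show that $D_n$ is bounded. Let $s_k=\dist(\theta_k^+,\Theta_\star)$. By compactness and convexity, $F-F_\star$ is bounded away from zero on $\{\dist(\cdot,\Theta_\star)\ge1\}$. Since $D_k^2=O(\log k)$, Theorem~\ref{thm:main} and Markov's inequality give $\Prob(s_k>1)=O(k^{-1/2}\log k)$. Let $\phi=(\dist(\cdot,\Theta_\star)-2)_+^2$. This is the squared distance to a convex set, so its gradient is $2$-Lipschitz. By \eqref{eq:prox}, proximal steps do not increase $\phi$. If $s_k\le1$, then $\phi(\theta_k)\le\|\gamma_k\varepsilon_k\|^{2+\delta}$. Hence
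\[
\E\phi(\theta_{k+1}^+)\le\E\phi(\theta_k^+)+\sigma^2\gamma_k^2\,\Prob(s_k>1)+M(\sigma\gamma_k)^{2+\delta}.
\]
The last two terms are summable, so $\sup_k\E s_k^2<\infty$.

For (c), inequality \eqref{eq:prox} gives $(1+\mu\gamma_{k+1})\E s_{k+1}^2\le\E s_k^2+\sigma^2\gamma_k^2$. By induction,
\[
(k+1)\,\E s_k^2\le\max\{2s_1^2,\ 6\sigma^2\gamma_1^2/(\mu\gamma_1-1)\},
\]
so $D_n^2=O(1/n)$.

Finally, if $\nabla F$ is $L$-Lipschitz, then $\E F(\theta_n)\le\E F(\theta_n^+)+L\sigma^2\gamma_n^2/2$.
\end{proof}

\section{Proofs of the lower bounds}

We keep the notation $m_k=n-k+1$. Other symbols from Appendix A are redefined.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Measure lengths in units of $\gamma_n\sigma/11$, and the potential in units of $\gamma_n\sigma^2/121$. The proximal points then evolve by adding $e_k=-11\gamma_k\varepsilon_k/(\gamma_n\sigma)$ and applying $\prox_{\alpha_kf}$. For $n/2\le k<n$ we have $\alpha_k=\gamma_{k+1}/\gamma_n\in[1,2]$.

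Let $\nu=1/\lfloor\kappa/22\rfloor$. Since $\kappa\ge C\sqrt p$, we may assume that $p\nu^2\le1$ and that $\nu$ is smaller than any given universal constant. For $n/2\le k<n$, the required conditions on $\varepsilon_k$ hold if $e_k$ is conditionally centered, has norm at most $11$, and has conditional covariance at least $\nu^2I$. For all other $k$, let $\varepsilon_k$ have independent symmetric coordinates $\pm\sigma/\sqrt p$.

\emph{The potential.} Let $Q=\nu^{-2}$, and let $N$ be the largest integer with $(2N+1)\log Q\le1/(120\nu)$. Then $N\ge\max\{2,c\kappa/\log\kappa\}$. Put $P=\lfloor p/2\rfloor$ and $n_r=Q^{(2N+1)r}$. The assumption $n\ge e^{p\kappa}$ gives $n_{P+1}\le n/2$.

The potential $f$ is a sum of functions $f^{(r)}$, $r=1,\ldots,P$, of disjoint pairs of coordinates. If $p$ is odd, the remaining coordinate is constrained to be zero. For pair $r$, let $l_j=Q^j\sqrt{n_r}$, so that $l_N=\nu\sqrt{n_{r+1}}$. For $i\in\{0,1\}$, define
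\[
f_i(x)=\sum_{\substack{1\le j\le N\\ j\equiv i\ (\mathrm{mod}\ 2)}}(1-x/l_j)_+,
\qquad
f^{(r)}(x,y)=\max\{f_0(x)+2|y|,\ f_1(x)+4|y|-1\}
\]
on $[0,l_N]\times[-1,1]$, and let $f^{(r)}=\infty$ elsewhere. Then $f^{(r)}\ge0=f^{(r)}(l_N,0)$, and we start at this minimizer. The domain of $f$ has squared diameter at most $n$, which gives the bound on $D_n$.

\emph{The error in $y$ selects the function acting on $x$.} The terms $(1-x/l_j)_+$ lie in $[0,1]$ and are monotone in $j$. Thus $|f_0-f_1|\le1$. So the first branch of the maximum is attained when $y=0$, and the second when $|y|=1$. Let $(\tilde x,\tilde y)$ be the input to a proximal step with $\alpha_k\in[1,2]$.

If the error in $y$ is $\pm\nu$, then $|\tilde y|\le2$, and the proximal point of the first branch has $y=0$. If the error is $\pm10$, then $|\tilde y|\ge9$, and the proximal point of the second branch has $|y|=1$. In each case the branch is a minorant of $f^{(r)}$ that agrees with it at this point. So the point is also the proximal point of $f^{(r)}$. Thus $x$ takes a proximal step on $[0,l_N]$, for $f_0$ in the first case and for $f_1$ in the second.

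Let $x^+$ be the result of the step for $f_i$, and let $\bar x$ be the projection of $\tilde x$ on $[0,l_N]$. If $x^+>\bar x$, optimality gives $x^+-\bar x\le4/l_{j_*}$, where $j_*$ is the first index of parity $i$ with $l_{j_*}\ge x^+$. Then $(x^+)^2-\bar x^2\le8x^+/l_{j_*}$. In all cases, therefore,
\begin{equation}\label{eq:any}
(x^+)^2\le\tilde x^2+8 .
\end{equation}
If $\bar x<l_N$, let $j$ be the first index with $l_j>\bar x$, and call $i$ \emph{favorable} if $i\not\equiv j \pmod 2$. With this choice, $x^+>\bar x$ implies $l_{j_*}\ge Ql_j$ and $x^+\le2l_j$. If $\bar x=l_N$, call $i=0$ favorable. A favorable choice always gives
\begin{equation}\label{eq:fav}
(x^+)^2\le\tilde x^2+16\nu^2 .
\end{equation}

\emph{The errors.} Each coordinate of $e_k$ is an amplitude times a fresh random sign. All amplitudes are $\nu$, except in pair $r$ while $n_r<m_k\le n_{r+1}$. During that period, write $m=m_k$ and $z=x/\sqrt{m-1}$. The amplitude in $x$ is $1$ if $z\in(2\nu,1-\nu)$, and $\nu$ otherwise. After the sign in $x$ is drawn, the amplitude in $y$ is set to $\nu$ or $10$ so as to select the favorable $i$. The errors are conditionally centered. Their conditional covariance is diagonal and at least $\nu^2I$, and $\|e_k\|^2\le101+p\nu^2\le121$.

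\emph{The coordinate $x$ stays near zero.} Let $H$ be the even function with $H(0)=0$ and $H'(s)=\min\{s/\nu,(1-s)_+\}$ for $s\ge0$. Then $H''\le1/\nu$ almost everywhere, and $H''=-1$ on $(\nu,1)$. Also $H(\nu)\le\nu$ and $H(1)\ge1/4$. We track $H(x/\sqrt m)$ through one step of the period of pair $r$, noting that $m-1\ge\nu^{-2}$.

Replacing $s=x/\sqrt m$ by $z\le s(1+1/m)$ increases $H$ by at most $s(1-s)_+/m$. This is at most $1/(4m)$ in general, and at most $2\nu/m$ if $z\notin(2\nu,1-\nu)$. The error then changes the expectation of $H$ by $-1/(2(m-1))$ if $z\in(2\nu,1-\nu)$, and by at most $\nu/(2(m-1))$ otherwise. Finally, $w\mapsto H(\sqrt w)$ is nondecreasing and $1/(2\nu)$-Lipschitz. So by \eqref{eq:fav}, the proximal step adds at most $8\nu/(m-1)$. The total expected increase is at most $12\nu/m$.

When $m=n_{r+1}$, the constraint $x\le l_N$ gives $H(x/\sqrt m)\le\nu$. When $m=n_r$, we therefore have
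\[
\E H(x/\sqrt{n_r})\le\nu+12\nu\log(n_{r+1}/n_r)\le\nu+\tfrac1{10}\le\tfrac18 .
\]
So $x^2\le n_r$ at that time with probability at least $1/2$. Given this event, \eqref{eq:any} shows that the final value of $x^2$ has expectation at most $10n_r$. Since $l_1=Q\sqrt{n_r}$, the final value of $x$ is at most $l_1/2$ with unconditional probability at least $1/4$. In that case $f^{(r)}\ge f_0(x)\ge\lfloor N/2\rfloor/2$. Summing over the $P$ pairs, the expected final value of $f$ is at least $cp\kappa/\log\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $F(\theta)=\sigma|\theta|$ and $\theta_0=0$, and take the errors to be independent and symmetric. For $n/2\le k<n$, let $\gamma_k\varepsilon_k=\pm4m_k\sigma\gamma_n$ with probability $1/(32m_k^2)$ each, and $\varepsilon_k=0$ otherwise. For all other $k$, let $\varepsilon_k=\pm\sigma/2$. All variances lie in $[\sigma^2/4,\sigma^2]$.

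The proximal step is soft thresholding, and $\gamma_k\le2\gamma_{k+1}$. Hence $\theta_k^+=0$ for $k\le\lceil n/2\rceil$, and $D_n=0$. For each $k\in[n/2,n)$, the probability that $\varepsilon_k$ is the only nonzero error in this range is at least $1/(32m_k^2)$. On that event $|\theta_n^+|\ge2m_k\sigma\gamma_n$, because each of the $m_k-1$ remaining steps removes at most $2\sigma\gamma_n$. These events are disjoint, so
\[
\E F(\theta_n^+)\ge\sigma^2\gamma_n\sum_{m=2}^{\lfloor n/2\rfloor+1}\frac1{16m}\ge c\,\sigma^2\gamma_n\log n.\qedhere
\]
\end{proof}

\end{document}
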